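# The cost of an unknown error distribution in group testing with dilution

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Delaigle and Hall (2015) showed that the specificity and sensitivity of a diluted group test can be estimated at rate $n^{-1/2}$ from $n$ noisy individual readings, if the error distribution is known. We determine how much of this survives when that distribution must be learned from $r\ge2$ replicates of each reading. We assume that groups have a fixed size $\nu\ge2$, that only their binary test results are recorded, and that the characteristic function of the errors decays like $\exp(-a|t|^\beta)$ with $\beta>1$.

For every pair of biomarker distributions with at most stretched exponential tails that makes the test informative, we find the minimax rate up to a power of $\log n$. The lower bound holds even if these distributions are known, and the estimator attaining it does not use them.

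When $\beta=2$, as for normal errors, the worst-case rate over smooth biomarker distributions is $n^{-\rho}$ up to logarithmic factors, where $1/\rho=2+2(1-1/\nu)^2/(r-1)$. If concentrations are also nonnegative, it becomes $n^{-1/2}\exp\{c_n(\log n)^{2/3}\}$, with $c_n$ bounded away from zero and infinity. Both lower bounds extend to prevalence and conditional prevalence, however many groups are tested. For normal biomarkers with variance $\tau^2$ and errors near $N(0,\sigma^2)$, the exponent is $1/2$ if and only if $(\nu-1)\sigma^2\le(r-1)\tau^2$.

*Some key words:* Biomarker; deconvolution; minimax lower bound; pooled data; replicated measurements; sensitivity; specificity.

## 1. INTRODUCTION

Suppose that we wish to estimate the probability $m(x)$ that an individual with covariate value $x$ has a disease, and that specimens are tested in pools. A pool is declared positive when a noisy reading of its average biomarker concentration exceeds a cutoff. The accuracy of this test depends on how many positive specimens the pool contains (Wein and Zenios, 1996), and it has to be estimated from training readings on individuals of known status.

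McMahan et al. (2013) treated this problem mainly parametrically. Delaigle and Hall (2015) gave nonparametric estimators of specificity, sensitivity and prevalence that are root-$n$ consistent, and an estimator of $m$ that converges at the oracle rate. Their result includes normal errors, for which the biomarker density itself can be estimated only at a logarithmic rate (Fan, 1991). They took the error density to be known. They remarked, without giving rates, that the unknown case could be treated by methods such as those of Delaigle et al. (2008), which use replicates. More recently, Yang and Hong (2026) modelled the dilution curve directly, in a Bayesian framework.

Deconvolution from replicates goes back to Kotlarski (1967). Upper bounds for density estimation were given by Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022), assuming that neither characteristic function vanishes. Delaigle et al. (2008) gave conditions under which estimating the error distribution has no first-order effect, and noted that this can fail when the error is smoother than the signal. Capitao-Miniconi et al. (2024) allowed zeros, and found the minimax rate for compactly supported densities. These results do not determine the rate for a pooled test, whose accuracy involves the error distribution at frequency $t$ and the biomarker distributions at frequency $t/\nu$.

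We find that rate, up to logarithmic factors, for the supersmooth errors considered by Delaigle and Hall (2015). Theorems 1 and 2 express it as an explicit function of the two biomarker distributions. Theorem 3 shows that no fixed number of replicates restores the root-$n$ rate uniformly over their smoothness class. It also shows that the loss is polynomial in general, but subpolynomial for nonnegative concentrations. Corollary 1 gives the largest group size for which there is no polynomial loss when the biomarkers are normal. Proofs are in the Appendix.

## 2. MODEL AND DATA

There are $J\ge0$ groups of fixed size $\nu\ge2$. Individual $i$ of group $j$ has covariate $X_{ij}$ and unobserved status $\widetilde Y_{ij}\in\{0,1\}$, and these pairs are independent and identically distributed. Put $m(x)=\mathrm{pr}(\widetilde Y_{ij}=1\mid X_{ij}=x)$ and $q=\mathrm{pr}(\widetilde Y_{ij}=0)$. Given all statuses and covariates, the concentrations $B_{ij}$ are independent, with distribution $F_-$ for negative individuals and $F_+$ for positive ones. We observe the covariates and

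$$Y_j^*=1(\bar B_j+U_j>t_0),\qquad \bar B_j=\nu^{-1}\sum_{i=1}^\nu B_{ij},\tag{1}$$

where $t_0$ is fixed and known.

Independently, $n$ negative and $n$ positive individuals are each measured $r\ge2$ times, giving

$$W^\pm_{i\ell}=B_i^\pm+U^\pm_{i\ell}\qquad(i=1,\ldots,n;\ \ell=1,\ldots,r),\tag{2}$$

where the $B_i^\pm\sim F_\pm$ are independent. All errors in (1) and (2) have the same unknown density $f_U$, and are independent of each other and of everything else. We write $\phi_U$ and $\phi_\pm$ for the characteristic functions of $f_U$ and $F_\pm$.

Let $\theta_k$ be the probability that a group with exactly $k$ positive members tests negative. The specificity is $\mathrm{Sp}=\theta_0$, and the sensitivities are $\mathrm{Se}^{(k)}=1-\theta_k$ for $k=1,\ldots,\nu$. The average concentration in such a group has characteristic function $G_k(t)=\phi_+^k(t/\nu)\,\phi_-^{\nu-k}(t/\nu)$. By Fourier inversion,

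$$\theta_k=\frac12-\frac1\pi\int_0^\infty \mathrm{Im}\{e^{-itt_0}\phi_U(t)G_k(t)\}\,\frac{dt}{t}.\tag{3}$$

Finally, $\mathrm{pr}(Y_j^*=0)=\Pi(q)$, where $\Pi(q)=\sum_{k=0}^\nu\binom\nu k(1-q)^kq^{\nu-k}\theta_k$. Throughout, $L=\log n$.

## 3. ESTIMATORS WHEN THE ERROR DISTRIBUTION IS UNKNOWN

### 3·1. *Pilot estimator of $\phi_U$*

Moving a constant from the concentrations to the errors changes neither the data nor the $\theta_k$. In deriving the estimators we may therefore take $E(B^-)=0$. Dropping the index $i$, define

$$\chi(t)=E\cos\{t(W_1^--W_2^-)\},\qquad \zeta(t)=E[W_1^-\cos\{t(W_1^--W_2^-)\}].$$

If $\phi_U$ has no zeros, then $\chi=|\phi_U|^2$ and $\zeta=\chi\,\mathrm{Im}(\phi_U'/\phi_U)$, so that

$$\phi_U(t)=\chi(t)^{1/2}\exp\Big\{i\int_0^t\frac{\zeta(u)}{\chi(u)}\,du\Big\}.\tag{4}$$

This is a form of Kotlarski's identity; compare Evdokimov and White (2012). Let $\widehat\chi$ and $\widehat\zeta$ be the corresponding sample means, and let $\widetilde\phi(t)$ be the result of substituting them in (4). We put $\widetilde\phi(t)=1$ if $\widehat\chi$ has a zero between $0$ and $t$.

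### 3·2. *Estimators of specificity and sensitivity*

The pilot is reliable only where $|\phi_U|^2$ is well above $n^{-1/2}$. To reach higher frequencies we use

$$\psi_\pm(t,s)=E\exp\Big(itW_1^\pm+is\sum_{\ell=2}^rW_\ell^\pm\Big)=\phi_\pm\{t+(r-1)s\}\,\phi_U(t)\,\phi_U(s)^{r-1}.\tag{5}$$

With $z=\{t+(r-1)s\}/r$, the biomarker factor is the same in $\psi_\pm(t,s)$ and $\psi_\pm(z,z)$. Whenever it is nonzero,

$$\phi_U(t)=\frac{\psi_\pm(t,s)}{\psi_\pm(z,z)}\,\frac{\phi_U(z)^r}{\phi_U(s)^{r-1}}.\tag{6}$$

Let $\widehat\psi_\pm$ be the empirical version of $\psi_\pm$. For each $t>0$, choose the sign and the value $s\in[-t,t]$ that maximise $|\widehat\psi_\pm(t,s)|$, and call the maximum $\widehat M(t)$. Let $\lambda=n^{-1/2}L^\kappa$, where $\kappa\ge2$ is a constant. If $\widehat M(t)\ge\lambda$, define $\widehat\phi_U(t)$ by substituting $\widehat\psi_\pm$ and $\widetilde\phi$ on the right of (6). Otherwise put $\widehat\phi_U(t)=0$; thresholding of this kind was used by Neumann (1997). Ratios with a zero denominator are set to zero.

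Let $\widehat\phi_\pm(t)$ be the projection of $\widehat\psi_\pm(t,0)/\widetilde\phi(t)$ onto the unit disc, and put $\widehat G_k(t)=\widehat\phi_+^k(t/\nu)\widehat\phi_-^{\nu-k}(t/\nu)$. Our estimator is

$$\widehat\theta_k=\frac12-\frac1\pi\int_{1/n}^{L}\mathrm{Im}\{e^{-itt_0}\widehat\phi_U(t)\widehat G_k(t)\}\,\frac{dt}{t},\tag{7}$$

truncated to $[0,1]$.

### 3·3. *Estimating $q$ and $m$*

Let $\bar Y^*$ be the mean of the $Y_j^*$, and let $\widehat\Pi$ be $\Pi$ with each $\theta_k$ replaced by $\widehat\theta_k$. We take $\widehat q$ to minimise $|\widehat\Pi(q)-1+\bar Y^*|$ over $[0,1]$.

As in Delaigle and Hall (2015), $g(x)=E(Y_j^*\mid X_{ij}=x)$ is affine in $m(x)$. Conditioning on the statuses of the other group members shows that the slope is

$$\sum_{k=0}^{\nu-1}\binom{\nu-1}{k}(1-q)^kq^{\nu-1-k}(\theta_k-\theta_{k+1})=\Pi'(q)/\nu.\tag{8}$$

Given any estimator $\widehat g(x)$, such as a local polynomial estimator, we put

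$$\widehat m(x)=1-\widehat q+\nu\{\widehat g(x)-\bar Y^*\}/\widehat\Pi'(\widehat q),$$

truncated to $[0,1]$.

## 4. THEORETICAL PROPERTIES

### 4·1. *Upper bound*

Fix $a>0$ and $\beta>1$, and let $\xi(t)=\exp(-a|t|^\beta)$. We use the following conditions, in which $C_0$, $C_1$ and $c_0$ are positive constants:

(C1) $E(U^2)\le C_0$ and, for all $t$ and $j=0,1,2$,
$$|\phi_U(t)|\ge C_0^{-1}(1+|t|)^{-C_0}\xi(t),\qquad|\phi_U^{(j)}(t)|\le C_0(1+|t|)^{C_0}\xi(t);$$

(C2) $E\{(B^\pm)^2\}\le C_1$;

(C3) $\theta_k-\theta_{k+1}\ge c_0$ for $k=0,\ldots,\nu-1$.

Every error distribution covered by Theorem 1(ii) of Delaigle and Hall (2015) satisfies (C1) for suitable constants. The errors need not be symmetric, and $\phi_\pm$ may vanish on intervals.

Write $\|Z\|=(E|Z|^2)^{1/2}$. The notation $x_n\lesssim y_n$ means that $x_n\le L^Cy_n$ for all $n\ge n_0$, and $x_n\approx y_n$ means that this holds in both directions. The constants $C$, $c$ and $n_0$ may change from line to line, and depend only on quantities declared fixed. In particular, $F_\pm$ and $J$ may vary with $n$.

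The rate is determined by

$$\Lambda(t)=\max_\pm\ \sup_{s}\ |\phi_\pm\{t+(r-1)s\}|\,\xi(s)^{r-1},\tag{9}$$

$$\omega_n(G)=\sup_{t\ge0}\ |G(t)|\,\min\{\xi(t),\ n^{-1/2}/\Lambda(t)\}.\tag{10}$$

In (10), $\xi(t)$ is the size of $\phi_U(t)$, and $n^{-1/2}/\Lambda(t)$ is the accuracy with which the replicates determine it. Taking $t=0$ shows that $\omega_n(G)\ge n^{-1/2}$ for every characteristic function $G$.

**THEOREM 1.** *Assume* (C1) *and* (C2), *and let $\kappa$ be a sufficiently large constant. Then*
$$\|\widehat\theta_k-\theta_k\|\lesssim\omega_n(G_k)\qquad(k=0,\ldots,\nu).$$
*If* (C3) *also holds and $J\ge1$, then, with $e_n=J^{-1/2}+\max_k\|\widehat\theta_k-\theta_k\|$,*
$$\|\widehat q-q\|\le Ce_n,\qquad\|\widehat m(x)-m(x)\|\le C\{\|\widehat g(x)-g(x)\|+e_n\}.$$

### 4·2. *Lower bound for given biomarker distributions*

Fix any density $f_*$ satisfying (C1), with characteristic function $\phi_*$, and fix $\epsilon\in(0,1/2]$. Let $\mathcal N$ be the set of densities with finite variance whose characteristic function is $\phi_*H$, where $|H-1|$, $|H'|$ and $|H''|$ are everywhere at most $\epsilon$. All members of $\mathcal N$ satisfy (C1) with a common constant. If $f_*$ is normal, they also satisfy all the conditions that Theorem 1(ii) of Delaigle and Hall (2015) places on the errors.

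One member of $\mathcal N$ is
$$f_0=(1-\epsilon/4)f_*+(\epsilon/4)\,f_**v,\qquad v(u)=(2/\pi)(1+u^2)^{-2}.$$
We need two further conditions:

(C4) $E\exp(|B^\pm|^b)\le n$, for a fixed $b>0$;

(C5) for a fixed $q_0\in(0,1)$, we have $\theta_\nu+c_0\le\Pi(q_0)\le\theta_0-c_0$ when $f_U=f_0$.

For fixed $F_\pm$, condition (C4) asks only that the expectation be finite. Condition (C5) says that the test is informative: a random pool tests negative less often than a pool of negatives, and more often than a pool of positives.

**THEOREM 2.** *Let $F_\pm$ satisfy* (C2) *and* (C4). *Below, suprema are over $f_U\in\mathcal N$ and constant functions $m$, and infima are over all estimators, which may use knowledge of $F_\pm$.*

(i) *If $J=0$, or if* (C5) *holds and $J$ is arbitrary, then*
$$\inf_{\check\theta}\sup\|\check\theta-\theta_k\|\gtrsim\omega_n(G_k)\qquad(k=0,\ldots,\nu).$$

(ii) *Assume* (C5), *and let $G(t)=\{q_0\phi_-(t/\nu)+(1-q_0)\phi_+(t/\nu)\}^\nu$. Then, for every $J$ and $x$,*
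$$\inf_{\check q}\sup\|\check q-q\|\gtrsim\omega_n(G),\qquad\inf_{\check m}\sup\|\check m(x)-m(x)\|\gtrsim\omega_n(G).$$

Thus (7) is minimax up to logarithmic factors for all these pairs $F_\pm$ simultaneously. Knowing the biomarker distributions would gain at most a power of $\log n$.

*Remark 1.* For $J>0$, Theorem 2 uses the fact that the pooled readings are dichotomised, as they are in the estimators of Delaigle and Hall (2015). It does not cover procedures that retain the continuous pooled readings. Nor do we treat errors whose characteristic function decays polynomially.

### 4·3. *Worst-case rates and the effect of nonnegativity*

Fix $\alpha>1$ and the distribution of the covariate. Let $\Theta$ be the set of $(f_U,F_-,F_+,m)$ for which $f_U\in\mathcal N$, conditions (C2) and (C3) hold, and

$$|\phi_\pm^{(j)}(t)|\le C_1|t|^{-\alpha-j}\qquad(t\ne0;\ j=0,1,2).\tag{11}$$

This is the smoothness assumption of Delaigle and Hall (2015). Let $\Theta_+$ be the subset of $\Theta$ in which $F_\pm$ are supported on $[0,\infty)$. Put

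$$\gamma=\frac{(1-1/\nu)^\beta}{(r-1)^{\beta-1}},\qquad\rho=\frac1{2(1+\gamma)}.\tag{12}$$

**THEOREM 3.** *Let $C_1$ be sufficiently large and $c_0$ sufficiently small. For any $k$ and $J$, let $\mathcal R_n$ denote the minimax root mean squared error for estimating $\theta_k$.*

(i) *Over $\Theta$, we have $\mathcal R_n\approx n^{-\rho}$.*

(ii) *Over $\Theta_+$, there are constants $0<c<C$ such that, for all large $n$,*
$$n^{-1/2}\exp\{c(\log n)^{2/(\beta+1)}\}\le\mathcal R_n\le n^{-1/2}\exp\{C(\log n)^{2/(\beta+1)}\}.$$

*The lower bounds also hold for estimating $q$ and $m(x)$, for every $J$ and even if $m$ is known to be constant. The upper bounds also hold for $q$ if $n=O(J)$. If $f_*$ is symmetric, all these statements remain true when $f_U$ is known to be symmetric.*

*Remark 2.* With known errors and $n$ of the same order as $N=\nu J$, the local linear estimator of Delaigle and Hall (2015) converges at rate $N^{-2/5}$. When $\beta=2$, part (i) shows that no estimator attains this rate uniformly over $\Theta$, however smooth $m$ is, if $r-1<4(1-1/\nu)^2$. This excludes duplicates for $\nu\ge3$, triplicates for $\nu\ge4$ and four replicates for $\nu\ge8$. Five replicates give $\rho>2/5$ for every $\nu$. Over $\Theta_+$, duplicates suffice for $\widehat m(x)$ to inherit from $\widehat g(x)$ any rate $N^{-c}$ with $c<1/2$.

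### 4·4. *Normal biomarkers*

The least favourable biomarker distributions in Theorem 3 depend on $n$. A polynomial loss also occurs for fixed, familiar distributions.

**COROLLARY 1.** *Let $f_*$ be the $N(0,\sigma^2)$ density, and let $F_\pm$ be fixed normal distributions with variances $\tau_\pm^2>0$. Assume that $J=0$ or that* (C5) *holds. Put $\tau=\min(\tau_-,\tau_+)$ and*
$$v_k=\frac{k\tau_+^2+(\nu-k)\tau_-^2}{\nu^2},\qquad w=\Big(\frac1{\tau^2}+\frac{r-1}{\sigma^2}\Big)^{-1}.$$
*Then the minimax root mean squared error for $\theta_k$, over $f_U\in\mathcal N$ and $m$, is $\approx n^{-\rho_k}$, where*
$$\rho_k=\frac12\min\Big(1,\ \frac{\sigma^2+v_k}{\sigma^2+w}\Big).$$
*In particular, if $\tau_-\le\tau_+$, the exponent for the specificity is $1/2$ if and only if $\nu\le1+(r-1)\tau_-^2/\sigma^2$.*

Here $v_k$ is the variance of the pooled concentration, and $w$ is the conditional variance of the less variable biomarker given $r-1$ readings with $N(0,\sigma^2)$ errors. A polynomial loss occurs exactly when pooling reduces the variance further than $r-1$ replicates do.

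## 5. NUMERICAL ILLUSTRATION

The simulations of Delaigle and Hall (2015) used $\sigma=0{\cdot}01$, $\tau_-=0{\cdot}02<\tau_+$ and $\nu=5$, 10 or 15. Table 1 evaluates our formulae at these values. With duplicates, $\nu=5$ lies exactly at the threshold of Corollary 1, and both larger group sizes incur a polynomial loss. The entries are asymptotic exponents over $\mathcal N$; they do not describe finite-sample accuracy under exactly normal errors.

Table 1. *Minimax exponents for the specificity when $\beta=2$. With known errors every entry would be $1/2$.*

| Biomarkers | $r$ | $\nu=5$ | $\nu=10$ | $\nu=15$ |
|---|---|---|---|---|
| Normal, $\tau_-=2\sigma$ | 2 | 0·500 | 0·389 | 0·352 |
| | 3 | 0·500 | 0·485 | 0·438 |
| | 5 | 0·500 | 0·500 | 0·500 |
| Worst case over $\Theta$ | 2 | 0·305 | 0·276 | 0·267 |
| | 3 | 0·379 | 0·356 | 0·348 |
| | 5 | 0·431 | 0·416 | 0·411 |

## APPENDIX: PROOFS

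Taking $s=-t/(r-1)$ in (9) gives $\Lambda(t)\ge\xi\{t/(r-1)\}^{r-1}\ge\xi(t)$. The first inequality shows that the supremum in (9) is attained with $|s|\le|t|$. The function $\Lambda$ is even and at most 1.

### A·1. *Proof of Theorem 1*

The normalisation $E(B^-)=0$ leaves $\omega_n$ unchanged and preserves (C1) and (C2), with larger constants. On $[-L,L]$ we have $|\phi_U|\approx\xi$ and $|\zeta/\chi|\lesssim1$.

*Step 1: empirical errors.* Let $d=n^{-1/2}L$. Let $\mathcal E$ be the event that $|\widehat\psi_\pm-\psi_\pm|\le d$ and $|\widehat\chi-\chi|\le d$ whenever all arguments lie in $[-L,L]$. By Markov's inequality, these differences have Lipschitz constants $O(n)$ with probability $1-O(n^{-1})$. Hoeffding's inequality on a grid of mesh $n^{-2}$ then gives $\mathrm{pr}(\mathcal E)=1-O(n^{-1})$.

Put $D=d+\int_{-L}^L|\widehat\zeta-\zeta|$. Minkowski's inequality gives $\|D\|\lesssim n^{-1/2}$. Until Step 5 we work on $\mathcal E$.

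*Step 2: the pilot.* Suppose that $|u|\le L$ and that $\chi\ge y\ge2d$ on $[-|u|,|u|]$. On that interval, $\widehat\chi/\chi\in[1/2,3/2]$ and
$$|\widehat\zeta/\widehat\chi-\zeta/\chi|\le(2/y)\big(|\widehat\zeta-\zeta|+d\,|\zeta/\chi|\big).$$
Treating the modulus and the phase in (4) separately, we obtain

$$1/2\le|\widetilde\phi(u)/\phi_U(u)|\le2,\qquad|\widetilde\phi(u)/\phi_U(u)-1|\lesssim D/y.\tag{13}$$

*Step 3: discarded frequencies.* We shall show that, uniformly in $0<t\le L$,

$$|\widehat\phi_U(t)\widehat G_k(t)-\phi_U(t)G_k(t)|\lesssim n^{1/2}D\,\omega_n(G_k).\tag{14}$$

Let $M=\max_\pm\max_{|s|\le t}|\psi_\pm(t,s)|$. By (5), $M\approx\xi(t)\Lambda(t)$, and on $\mathcal E$ we have $|\widehat M(t)-M|\le d$. If $\widehat M(t)<\lambda$, then $M\le2\lambda$, so that $\xi(t)\lesssim n^{-1/2}/\Lambda(t)$. The left side of (14) is then $|\phi_U(t)G_k(t)|\lesssim\omega_n(G_k)$, and (14) follows because $n^{1/2}D\ge1$.

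*Step 4: retained frequencies.* Suppose that $\widehat M(t)\ge\lambda$, and consider the selected sign and value of $s$. For large $n$ we have $M\ge\lambda/2$ and $|\psi_\pm(t,s)|\ge M-2d\ge M/2$. Convexity of $|\cdot|^\beta$ gives $\xi(z)^r\ge\xi(t)\xi(s)^{r-1}$. Hence, by (5),

$$|\psi_\pm(z,z)|\gtrsim M,\qquad M\lesssim\xi(t)\xi(s)^{r-1}\le\min\{\xi(s)^2,\ \xi(z)^2,\ \xi(t/\nu)^2\}.\tag{15}$$

The last inequality uses $|s|\le t$, $r\ge2$ and $\xi(t)\le\xi(t/\nu)^2$.

The powers of $L$ implicit in (15) do not depend on $\kappa$. For large $\kappa$, therefore, $|\psi_\pm(z,z)|\ge2d$, and (13) applies at $u=s$, $z$ and $t/\nu$ with $y\gtrsim\xi(u)^2\gtrsim M$.

By (6), $\widehat\phi_U(t)/\phi_U(t)$ is now a product of $2r+1$ factors. Each has modulus in $[1/2,2]$ and differs from 1 by $\lesssim D/M$. Consequently
$$|\widehat\phi_U(t)|\lesssim\xi(t),\qquad|\widehat\phi_U(t)-\phi_U(t)|\lesssim\min\{\xi(t),D/\Lambda(t)\}.$$
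Applying (13) at $t/\nu$ gives
$$|\widehat\phi_\pm(t/\nu)-\phi_\pm(t/\nu)|\lesssim D/\xi(t/\nu)^2\le D/\xi(t),$$
and so $|\widehat G_k(t)-G_k(t)|\lesssim D/\xi(t)$. Now (14) follows from $\omega_n(G_k)\ge n^{-1/2}$ and the identity
$$\widehat\phi_U\widehat G_k-\phi_UG_k=(\widehat\phi_U-\phi_U)G_k+\widehat\phi_U(\widehat G_k-G_k).$$

*Step 5: conclusion.* The range $t<1/n$ contributes $O(n^{-1})$ to (3), because the pooled reading has a bounded first absolute moment. So does the range $t>L$, because $\beta>1$. Integrating (14) against $dt/t$ costs a factor $O(L)$, and the complement of $\mathcal E$ adds $O(n^{-1})$ to the mean squared error. This proves the bound for $\widehat\theta_k$.

Let $Z=\max_k|\widehat\theta_k-\theta_k|+|\bar Y^*-E\bar Y^*|$, so that $\|Z\|\le Ce_n$. The definition of $\widehat q$ gives $|\Pi(\widehat q)-\Pi(q)|\le2Z$. By (8) and (C3), $\Pi'\ge\nu c_0$. Hence $|\widehat q-q|\le CZ$ and $|\widehat\Pi'(\widehat q)-\Pi'(q)|\le CZ$.

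Since $m(x)=1-q+\nu\{g(x)-E\bar Y^*\}/\Pi'(q)$, it follows that
$$|\widehat m(x)-m(x)|\le C\{|\widehat g(x)-g(x)|+Z\}$$
when $Z$ is below a small constant. For larger $Z$ the same inequality holds by truncation. ∎

### A·2. *Proof of Theorem 2*

We use a two-point argument. As in Fan (1991), a polynomial lower bound on the density lets us control the chi-squared divergence by Parseval's identity. Here it is the error density that is perturbed.

*Step 1: a window function.* Let $\mathcal K$ be the even probability density proportional to $\prod_{j\ge1}\mathrm{sinc}^2\{u/(4j^2)\}$, where $\mathrm{sinc}\,u=(\sin u)/u$. Its Fourier transform vanishes outside $[-1,1]$, since $\sum_j(2j^2)^{-1}<1$. Each factor with $8j^2\le|u|$ is at most $1/4$, so $\mathcal K(u)\le C\exp(-c|u|^{1/2})$.

Let $h=L^{-\beta}$. Let $R$ be a fixed power of $L$ such that $Rh\ge L^3$ and $(R/2)^b\ge8L$ for large $n$. Define
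$$K(u)=\int_{-2R}^{2R}h\,\mathcal K\{h(u-x)\}\,dx.$$
Then $K$ is even, $0\le K\le1$, and its Fourier transform $\phi_K$ vanishes outside $[-h,h]$. The tail bound on $\mathcal K$ gives $1-K(u)=O(n^{-3})$ uniformly for $|u|\le R$.

For each fixed $j$, treating $|u|\le4R$ and $|u|>4R$ separately gives the first of the following bounds, and these imply the second:

$$\sup_u(1+|u|)^j\{K(u)+|K'(u)|\}\lesssim1,\qquad\sup_t|\phi_K^{(j)}(t)|\lesssim1.\tag{16}$$

By (C4), $E\{|B^\pm|^j1(|B^\pm|>R/2)\}=O(n^{-3})$ for each fixed $j\ge0$. Therefore
$$\phi_\pm^{(j)}(y)=E\{(iB^\pm)^jK(B^\pm)e^{iyB^\pm}\}+O(n^{-2})=\frac1{2\pi}\int\phi_K^{(j)}(x)\phi_\pm(y-x)\,dx+O(n^{-2}).$$
It follows that, uniformly in $y$,

$$|\phi_\pm^{(j)}(y)|\lesssim\sup_{|x|\le h}|\phi_\pm(y+x)|+n^{-2}.\tag{17}$$

*Step 2: the second error density.* Take any $T\in[0,L]$ and any phase $\vartheta$. For a constant $A$, put
$$\delta=L^{-A}\min\{\xi(T),n^{-1/2}/\Lambda(T)\},\qquad\eta(u)=\delta\,\frac{d}{du}\{K(u)\sin(Tu+\vartheta)\},$$
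and let $f_1=f_0+\eta$. In Steps 2 and 3, the implicit powers of $L$ do not depend on $A$.

By (16), $|\eta(u)|\lesssim\delta(1+u^2)^{-2}$, whereas $f_0(u)\ge c(1+u^2)^{-2}$. Also $\int\eta=0$. Thus, for large $A$, $f_1$ is a density with finite variance.

The Fourier transform $\phi_\eta$ vanishes unless $\big||t|-T\big|\le h$. On that set $\xi(t)/\xi(T)$ is bounded away from zero and infinity, and $|\phi_\eta^{(j)}|\lesssim\delta$ for $j\le2$. By (C1), $\phi_\eta/\phi_*$ and its first two derivatives are therefore $\lesssim\delta/\xi(T)\le L^{-A}$ in modulus. The function $H$ corresponding to $f_0$ satisfies the bounds defining $\mathcal N$ with $\epsilon/2$ in place of $\epsilon$. Hence $f_1\in\mathcal N$ for large $A$.

*Step 3: the training data.* Fix a sign. Let $p_0$ and $p_1$ be the densities of one individual's $r$ readings under $f_0$ and $f_1$, and let $\Psi$ be the Fourier transform of $p_1-p_0$. By (C2), $\mathrm{pr}(|B^\pm|\le C)\ge1/2$, so $p_0(u_1,\ldots,u_r)\ge c\prod_\ell(1+u_\ell^2)^{-2}$. Parseval's identity gives

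$$\int\frac{(p_1-p_0)^2}{p_0}\le C\int\Big|\prod_{\ell=1}^r\Big(1-\frac{\partial^2}{\partial s_\ell^2}\Big)\Psi(s_1,\ldots,s_r)\Big|^2\,ds_1\cdots ds_r.\tag{18}$$

By telescoping, $\Psi$ is a sum of $r$ terms. Up to a permutation of the coordinates, each has the form
$$\phi_\pm(s_1+\cdots+s_r)\,\phi_\eta(s_1)\prod_{\ell\ge2}\phi_{(\ell)}(s_\ell),$$
where $\phi_{(\ell)}$ is the characteristic function of $f_0$ or $f_1$. By (17) and (C1), each derivative of such a term that appears in (18) has modulus

$$\lesssim\delta\,1\big(\big||s_1|-T\big|\le h\big)\Big\{\sup_{|x|\le h}|\phi_\pm(s_1+\cdots+s_r+x)|+n^{-2}\Big\}\prod_{\ell\ge2}(1+|s_\ell|)^C\xi(s_\ell).\tag{19}$$

Since $\beta>1$, the region where $|s_\ell|>L$ for some $\ell\ge2$ contributes $O(n^{-2})$ to the integral of the square of (19). The rest of the support has volume $\lesssim1$, and there the polynomial factors are $\lesssim1$.

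Let $\bar s$ be the mean of $s_2,\ldots,s_r$. Convexity gives $\prod_{\ell\ge2}\xi(s_\ell)\le\xi(\bar s)^{r-1}$, and so
$$|\phi_\pm(s_1+\cdots+s_r+x)|\prod_{\ell\ge2}\xi(s_\ell)\le\Lambda(s_1+x)\le C\Lambda(T).$$
For the last inequality, note that $s_1+x$ is within $2h$ of $T$ or $-T$. Moving the maximiser in (9) by at most $2h$ changes $\xi$ by a bounded factor, because that maximiser lies in $[-L-2h,L+2h]$.

Thus (18) is $\lesssim\delta^2\Lambda(T)^2+n^{-2}$, and is $o(n^{-1})$ once $A$ is fixed large enough. The total variation distance between the two distributions of the entire training data then tends to zero.

*Step 4: separation.* The distribution functions of $f_1$ and $f_0$ differ by $\delta K(u)\sin(Tu+\vartheta)$. Let $\bar B$ be a pooled concentration with characteristic function $G$, where $G$ is $G_k$ or the mixture in part (ii). Step 1 gives $E\{1-K(t_0-\bar B)\}=O(n^{-3})$. Hence replacing $f_0$ by $f_1$ changes $\mathrm{pr}(\bar B+U\le t_0)$ by

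$$\delta\,\big[\mathrm{Im}\{e^{i(Tt_0+\vartheta)}\,\overline{G(T)}\}+O(n^{-3})\big].\tag{20}$$

We choose $\vartheta$ so that the imaginary part equals $|G(T)|$.

*Step 5: the grouped data.* Let $\Pi_0$ and $\Pi_1$ denote $\Pi$ under $f_0$ and $f_1$. They differ by at most $\delta$, which tends to zero. Under (C5) we therefore have $\Pi_1(0)<\Pi_0(q_0)<\Pi_1(1)$ for large $n$, so some $q_1\in(0,1)$ satisfies $\Pi_1(q_1)=\Pi_0(q_0)$.

Pair $f_0$ with $m\equiv1-q_0$ and $f_1$ with $m\equiv1-q_1$. In both models the $Y_j^*$ are independent of the covariates and have the same Bernoulli distribution. The grouped data thus have identical distributions, whatever the value of $J$. Since $|\Pi_1'|\le\nu$,
$$|q_1-q_0|\ge|\Pi_1(q_0)-\Pi_0(q_0)|/\nu,$$
and the difference on the right is given by (20).

If two models are at total variation distance at most $1/2$, every estimator has, under one of them, root mean squared error at least a constant multiple of the difference between the targets. For each target in the theorem and every $T\in[0,L]$, the minimax root mean squared error is therefore

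$$\gtrsim\{|G(T)|-O(n^{-3})\}\min\{\xi(T),\ n^{-1/2}/\Lambda(T)\}.\tag{21}$$

Since $\xi(L)=o(n^{-1/2})$, we can choose $T\in[0,L]$ at which the expression in (10) is at least $\omega_n(G)/2$. Then $|G(T)|\ge n^{-1/2}/2$, and (21) proves the theorem. ∎

### A·3. *Proof of the upper bounds in Theorem 3*

By Theorem 1 it suffices to bound $\omega_n(G_k)$.

For (i), take $s=-(1-1/\nu)t/(r-1)$ in (9). This gives $\Lambda(t)\ge\max_\pm|\phi_\pm(t/\nu)|\,\xi(t)^\gamma\ge|G_k(t)|\,\xi(t)^\gamma$. Hence
$$\omega_n(G_k)\le\sup_t\min\{\xi(t),\ n^{-1/2}\xi(t)^{-\gamma}\}=n^{-\rho}.$$

For (ii), we show that the characteristic function of a nonnegative variable cannot be very small throughout a long interval. The argument is of the kind used on the unit circle by Borwein and Erdélyi (1997).

Since $B^-\ge0$, the function $\phi_-$ is holomorphic in the upper half-plane, continuous up to the real axis, and bounded by 1. Jensen's inequality and the Poisson inequality for bounded holomorphic functions (Garnett, 1981, Ch. II) give
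$$-C_1^{1/2}\le\log E(e^{-B^-})=\log|\phi_-(i)|\le\frac1\pi\int\frac{\log|\phi_-(y)|}{1+y^2}\,dy.$$

For $t\ge1$, let $u=t^{2/(\beta+1)}\le t$. The integrand is nonpositive, and $1+y^2\le5t^2$ on $[t,t+u]$. Some $y$ in that interval therefore satisfies $\log|\phi_-(y)|\ge-Ct^2/u$. Taking $s=(y-t)/(r-1)$ in (9), we obtain
$$\Lambda(t)\ge\exp(-Ct^2/u-au^\beta)\ge\exp\{-Ct^{2\beta/(\beta+1)}\}.$$

For $t\le1$ we have $\Lambda(t)\ge\xi(1)$. Frequencies with $t^\beta>L/(2a)$ contribute at most $n^{-1/2}$ to (10). Thus $\omega_n(G_k)\le n^{-1/2}\exp\{CL^{2/(\beta+1)}\}$. ∎

### A·4. *Proof of the lower bounds in Theorem 3*

*Step 1: common construction.* In each part we choose $T$ of order $L^{1/\beta}$ and a variable $V$ with bounded second moment. Let $\Gamma$ be an independent gamma variable with shape $\alpha+2$ and unit scale. Let $\Delta\in[1,2]$ be a multiple of $2\pi\nu/T$, which exists for large $n$. We take $F_-$ and $F_+$ to be the distributions of $V+\Gamma$ and $V+\Gamma+\Delta$.

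Conditions (C2) and (11) hold for large $C_1$, because $|\phi_\pm^{(j)}(t)|\le C(1+|t|)^{-\alpha-2}$ for $j\le2$. Let $\bar B^-$ be the mean of $\nu$ independent variables with distribution $F_-$. Under $f_0$,
$$\theta_k-\theta_{k+1}=\mathrm{pr}\{t_0-(k+1)\Delta/\nu<\bar B^-+U\le t_0-k\Delta/\nu\}\ge c,$$
since $\bar B^-$ has bounded second moment and $f_0(u)\ge c(1+u^2)^{-2}$. For small $c_0$, this gives (C3) under both $f_0$ and $f_1$, and (C5) with $q_0=1/2$.

Moreover $|\phi_\pm|\le|\phi_V|$ and $\phi_+(T/\nu)=\phi_-(T/\nu)$. Every function $G$ in Theorem 2 therefore satisfies

$$|G(T)|\gtrsim|\phi_V(T/\nu)|^\nu.\tag{22}$$

Translating both $F_\pm$ by a common amount in $[0,2\pi/T]$ preserves these properties and gives $G(T)$ any desired argument. We can thus take $\vartheta=0$ in (20). Then $\eta$ is even, and $f_0$ and $f_1$ are symmetric if $f_*$ is. It remains to choose $V$, check (C4) and apply (21).

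*Step 2: part* (i). Define $T$ by $\xi(T)=n^{-\rho}$. With $h=L^{-\beta}$ as before, let $V$ have density
$$(1-h^2)\mathcal K(x)+h^3\mathcal K(hx)\{1+\cos(Tx/\nu)\}.$$
For large $n$, this integrates to 1 and has bounded second moment. Also $|V|\le L^\beta|V'|$ for a variable $V'$ with density at most $2\mathcal K$. With $b=1/(5\beta)$ we have $|V|^b\le L^{2/5}+|V'|^{2b}$, so (C4) holds.

The function $\phi_V$ equals $h^2/2$ at $T/\nu$, and vanishes for $|y|>T/\nu+h$. Hence $|G(T)|\gtrsim1$ and
$$\Lambda(T)\le\xi\Big(\frac{T-T/\nu-h}{r-1}\Big)^{r-1}\le C\xi(T)^\gamma.$$
The bound (21) is then $\gtrsim\min(n^{-\rho},n^{\gamma\rho-1/2})=n^{-\rho}$.

*Step 3: a nonnegative variable whose characteristic function has a zero of high order.* Let $\ell\ge1$ be an integer, let $Q\ge3$ be an odd integer, and put
$$\mathcal X=\{0,1,2\}\cup\{3+Qj^2:j=0,\ldots,\ell\}.$$
Let $S$ take the value $x\in\mathcal X$ with probability proportional to
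$$w_x=Q^\ell(\ell!)^2\Big/\prod_{x'\in\mathcal X,\ x'\ne x}|x-x'|.$$
Related constructions of polynomials with a multiple zero appear in Borwein et al. (1999). The additional point here is that successive elements of $\mathcal X$ alternate in parity, which lets us use positive weights.

Indeed, $(-1)^xw_x$ is proportional to the coefficient of the value at $x$ in the divided difference on $\mathcal X$. That divided difference annihilates polynomials of degree at most $\ell+2$. Thus $E\{(-1)^SS^j\}=0$ for $j<\ell$, and $\phi_S$ has a zero of order at least $\ell$ at $\pi$. Since $S\le2Q\ell^2$, Taylor's theorem gives

$$|\phi_S(\pi+u)|\le\frac{(2Q\ell^2|u|)^\ell}{\ell!}\le e^{-\ell}\qquad\text{for }|u|\le(2e^2Q\ell)^{-1}.\tag{23}$$

For $x=0,1,2,3$,
$$w_x=\frac1{x!\,(3-x)!}\prod_{i=1}^\ell\Big(1+\frac{3-x}{Qi^2}\Big)^{-1}.$$
For $x=3+Qj^2$ with $j\ge1$, we use
$$\prod_{0\le i\le\ell,\ i\ne j}|j^2-i^2|=\tfrac12(\ell-j)!\,(\ell+j)!\ge\tfrac12(\ell!)^2$$
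to obtain $w_x\le2(Qj^2)^{-3}$.

As $Q\to\infty$, therefore, $S$ converges in total variation to the binomial distribution with parameters 3 and $1/2$, uniformly in $\ell$. The characteristic function of that distribution at $\pi/\nu$ has modulus $\cos^3\{\pi/(2\nu)\}\ge2^{-3/2}>1/3$. Fix $Q$ so large that $|\phi_S(\pi/\nu)|\ge1/3$ for every $\ell$. The bounds on $w_x$ also show that $E(S^2)$ is bounded uniformly in $\ell$.

*Step 4: part* (ii). Define $T$ by $\xi(T)=n^{-1/4}$, and put
$$\ell=\lceil T^{(\beta-1)/(\beta+1)}\rceil,\qquad V=\frac\pi T\sum_{i=1}^{\lceil T\rceil}S_i,$$
where the $S_i$ are independent copies of $S$. Then $E(V^2)$ is bounded and $0\le V\le CL^2$. Hence $F_\pm$ are supported on $[0,\infty)$ and satisfy (C4) with $b=1/4$. By (22), $|G(T)|\ge e^{-CT}$.

By (23), $|\phi_V(y)|\le e^{-\ell T}$ when $|y-T|\le cT/\ell$. For all other $y=T+(r-1)s$, we have $\xi(s)^{r-1}\le\exp\{-c(T/\ell)^\beta\}$. Both $\ell T$ and $(T/\ell)^\beta$ are of exact order $L^{2/(\beta+1)}$. Therefore
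$$\Lambda(T)\le\exp\{-cL^{2/(\beta+1)}\}.$$

The bound (21) is now
$$\gtrsim e^{-CT}\min\big[n^{-1/4},\ n^{-1/2}\exp\{cL^{2/(\beta+1)}\}\big].$$
Since $1/\beta<2/(\beta+1)<1$, the second term is the smaller for large $n$. The factor $e^{-CT}$ and the powers of $L$ are absorbed by reducing $c$. ∎

### A·5. *Proof of Corollary 1*

Here $\xi(t)=e^{-\sigma^2t^2/2}$ and $|G_k(t)|=e^{-v_kt^2/2}$. Minimising $\tau^2y^2+\sigma^2(t-y)^2/(r-1)$ over $y$ gives $\Lambda(t)=e^{-wt^2/2}$. Thus
$$\omega_n(G_k)=\sup_{t\ge0}\min\{e^{-(\sigma^2+v_k)t^2/2},\ n^{-1/2}e^{(w-v_k)t^2/2}\}.$$
If $v_k\ge w$, the supremum is attained at $t=0$. Otherwise it is attained where the two terms agree, at $t^2=L/(\sigma^2+w)$. In both cases it equals $n^{-\rho_k}$, and Theorems 1 and 2 give the result. ∎
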